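# Competing With Every Objective Bayesian Net of Bounded Treewidth in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy function that agrees with several consistent datasets is intractable in general. One remedy is to keep only a selection of the marginals whose graph has treewidth at most $k$, but finding the best selection is NP-hard for $k\ge2$. We show that the selection need not be found. For each fixed $k$, a deterministic polynomial time algorithm returns a probability function that does as well in relative entropy, up to any given tolerance, as the maximum entropy function of every such selection. The output can be evaluated and sampled in polynomial time, although it need not have small treewidth or agree with the datasets. If the maximum entropy function of all the data is positive and has treewidth at most $k$, the output approximates it to any accuracy, however the datasets overlap. The method also learns Markov nets of bounded treewidth agnostically and improperly, in polynomial time and with approximation factor one.

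## INTRODUCTION

A complex system is seldom measured all at once. Each study records its own variables, and the studies overlap in an irregular way. Landes and Williamson [1] propose to merge such datasets into the probability function $P^\dagger$ that has maximum entropy among those agreeing with all of them. They call a Bayesian net for $P^\dagger$ an *objective Bayesian net* (OBN). Their general construction triangulates a graph and has a cost exponential in its treewidth, and they ask for further cases in which an OBN can be computed efficiently. Suppose that we can afford treewidth $k$ and the evidence as a whole is much wider. Which part of it should we use?

This is a hard question even for a single dataset that measures every variable. For $k=1$ the algorithm of Chow and Liu answers it [2]. For $k\ge2$, Srebro showed that finding the best net is NP-hard [3]. Karger and Srebro obtain a fraction, depending on $k$, of the best possible gain in log-likelihood [4]. Stronger guarantees are known when the source itself has small treewidth or is close to having it [5, 6], and when a chordal skeleton is supplied in advance [7]. With several datasets there is a further obstacle, since variables that belong together in the net may never have been measured together.

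We show that one can do as well as the best choice without making it. For arbitrary consistent datasets and fixed $k$, we compute in polynomial time a probability function $Q$ such that

$$D(P\,\|\,Q)\le D(P\,\|\,P^\dagger_{\mathcal C})+\varepsilon .$$

Here $P$ is any function that agrees with the datasets, such as $P^\dagger$ or the true chance function. The set $\mathcal C$ is any selection of measured marginals of treewidth at most $k$, and $P^\dagger_{\mathcal C}$ is its maximum entropy function (Theorem 5). This is compatible with [3] because $Q$ need not have small treewidth. Its conditional probabilities are produced on demand by a polynomial time procedure. To the best of our knowledge, no such guarantee was known for any $k\ge2$, even for one dataset.

The proof places all nets of treewidth $k$ inside one polytope, described by polynomially many inequalities, on which logarithmic loss is convex. It then converts every point of the polytope into a normalised probability function that is at least as good. The constraints we use, one unit flow per variable with shared capacities, are those of the flow relaxation of the directed Steiner tree problem [8]. Im et al. [9] used such flows to bound polymatroids in database theory, and we take the idea of bounding entropy by flows from them. Turning an entropy inequality into an algorithm is the theme of [10], and our conversion generalises junction tree propagation [11]. What we add is the conversion itself, for fractional weights, and its use to compete with all nets of bounded treewidth at once.

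The next two sections introduce thin nets and their fractional relaxation. We then give the general algorithm, and apply it to exact OBNs, to learning from one dataset, and to normalising constants.

## THIN NETS

Let $V$ be a set of $n\ge2$ variables, each with at most $d\ge 2$ values. As in [1], $x@S$ is an assignment to $S\subseteq V$. We write $x_W$ for its restriction to $W$. The datasets measure sets $V_1,\dots,V_h$ with union $V$ and have rational distributions $P_1^*,\dots,P_h^*$. Let $\mathbb E$ be the set of probability functions on $V$ with these marginals. Consistency means that $\mathbb E\neq\emptyset$, and $P^\dagger$ is the member of $\mathbb E$ with greatest entropy $H$. Relative entropy is denoted by $D$, and logarithms are natural.

Fix $1\le k<n$. Call a set of variables *small* if it has at most $k+1$ members, and let $\mathcal N$ be the collection of small sets. Our algorithms use only the marginals of each $P_i^*$ on the small subsets of $V_i$, which can be found by counting records. The input also includes a rational tolerance $0<\varepsilon\le1$, written in binary. *Polynomial time* means time polynomial in $(nd)^{k+1}$ and the bit length of the input.

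In a directed acyclic graph (DAG) on $V$, let $Pa(v)$ be the set of parents of $v$, and let $Fa(v)=Pa(v)\cup\{v\}$ be its *family*. The DAG is *thin* if every vertex has at most $k$ parents and any two parents of the same vertex are adjacent. A *thin net* is a Bayesian net on a thin DAG. We identify a net with the function it represents.

If $Pa(v)\ne\emptyset$ and $w$ is its last member in a topological order, then in a thin DAG

$$Pa(v)\subseteq Fa(w). \tag{1}$$

We use the following standard facts [12]. A graph has treewidth at most $k$ if and only if it is a subgraph of the skeleton of a thin DAG. Each clique then lies within a family. A probability function that is a product of functions of these cliques is represented by a net on that DAG.

A *thin selection* is a collection $\mathcal C$ of sets, each contained in some $V_i$, such that the graph joining variables that share a member of $\mathcal C$ has treewidth at most $k$. Let $\mathbb E_{\mathcal C}\supseteq\mathbb E$ consist of the functions that agree with the data on every member of $\mathcal C$. Let $P^\dagger_{\mathcal C}$ be the member of $\mathbb E_{\mathcal C}$ with greatest entropy.

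A *local system* $\mu$ consists of probability functions $\mu_S$ on the small sets $S$, such that $\mu_W$ is the marginal of $\mu_S$ whenever $W\subseteq S$. A local system need not come from a function on $V$. The following facts are well known, and we include the short proofs.

**Proposition 1.**

*(i) For each local system $\mu$ and thin DAG there is a probability function $P_\mu$ on $V$ with marginal $\mu_{Fa(v)}$ on every family.*

*(ii) If $\mathcal C$ is a thin selection, then $P^\dagger_{\mathcal C}$ is represented by a thin net in which every member of $\mathcal C$ lies within a family.*

*(iii) For all $P\in\mathbb E_{\mathcal C}$ we have $E_P[-\log P^\dagger_{\mathcal C}]=H(P^\dagger_{\mathcal C})$.*

**Proof:** (i) Take the net whose tables are the conditionals of the $\mu_{Fa(v)}$, filling in undefined rows arbitrarily. Proceed along a topological order. By (1) and induction, $Pa(v)$ has marginal $\mu_{Pa(v)}$, and so $Fa(v)$ has marginal $\mu_{Fa(v)}$.

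(ii) Choose a thin DAG whose families cover the members of $\mathcal C$, and apply the construction in (i) to the marginals of $P^\dagger_{\mathcal C}$. The resulting net lies in $\mathbb E_{\mathcal C}$. Its entropy is $\sum_vH(v\mid Pa(v))$, computed under $P^\dagger_{\mathcal C}$, and this is at least $H(P^\dagger_{\mathcal C})$ by the chain rule. The maximiser is unique, so the net represents it.

(iii) This is Csiszár's identity [13]. Entropy has infinite slope at zero, so the support of $P^\dagger_{\mathcal C}$ contains that of $P$. Hence $P^\dagger_{\mathcal C}+t(P-P^\dagger_{\mathcal C})\in\mathbb E_{\mathcal C}$ for all small $t$ of either sign. The derivative of its entropy vanishes at $t=0$, which is the claim. ■

One might hope to find the right graph by learning a graph from each dataset and taking the union, as proposed in [1]. This can fail in both directions.

First, let three variables with values $\pm1$ have the joint distribution $(1+x_1x_2/3+x_2x_3/3)/8$, and measure each pair. The first and third variables are independent, so the union is the path $1-2-3$. However, a function that is Markov on this path and matches the two adjacent pairs has $E[x_1x_3]=1/9$, whereas the data say $0$.

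Second, measure all pairs from a generic Markov chain. Then the union is the complete graph, although $P^\dagger$ is the chain.

## FRACTIONAL NETS

Make $\mathcal N$ into a directed graph with two kinds of arc.

- A *rising arc* $a=(S,u)$ leads from $S$ to $S\cup\{u\}$, where $|S|\le k$ and $u\notin S$.
- A *falling arc* leads from $S$ to $S\setminus\{w\}$, where $w\in S$.

Rising corresponds to generating a variable from the current set, and falling to forgetting one.

For $v\in V$, a *$v$-flow* assigns a number $f_a\in[0,1]$ to every arc. It vanishes on arcs that leave a set containing $v$. Writing $\mathrm{in}(S)$ and $\mathrm{out}(S)$ for the total flow into and out of $S$, we require

$$\mathrm{out}(\emptyset)-\mathrm{in}(\emptyset)=1,\qquad \mathrm{out}(S)=\mathrm{in}(S)\quad\text{if } S\neq\emptyset \text{ and } v\notin S. \tag{2}$$

A *fractional net* $\mathcal F$ consists of:

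- a weight $\delta_a\in[0,1]$ for each rising arc, with $\sum_a\delta_a\le n$;
- for each $v\in V$, a $v$-flow $f^v$ with $f^v_a\le\delta_a$ on all rising arcs;
- for each rising arc $a=(S,u)$, a strictly positive conditional probability table $q_a(z\mid s)$, where $s@S$ and $z$ is a value of $u$.

Its *score* at $x@V$ is

$$F(x)=\prod_{a=(S,u)}q_a(x_u\mid x_S)^{\delta_a}.$$

**Proposition 2.** *Every thin net with positive tables is the score of a fractional net with weight one on the $n$ arcs $(Pa(v),v)$ and weight zero elsewhere.*

**Proof:** Give these arcs the tables of the net. It remains to supply the flows. We show, along a topological order, that there is a walk from $\emptyset$ to $Fa(v)$ whose rising arcs all have weight one. If $Pa(v)=\emptyset$, a single arc will do. Otherwise take $w$ as in (1), follow the walk to $Fa(w)$, fall to $Pa(v)$, and rise to $Fa(v)$.

Stop this walk at the first set containing $v$ and delete any cycles. The indicator function of the remaining path is the required $v$-flow. ■

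For a fractional example, take three variables measured in pairs, with positive distributions. Put weight $1/2$ on the arcs $(\emptyset,v)$ and $(\{v\},v+1)$, with indices modulo three. The $v$-flow sends half a unit directly to $\{v\}$ and half a unit through $\{v-1\}$. With tables taken from the data, the score is $\sqrt{P_1^*P_2^*P_3^*}$.

A score is generally not normalised, and we have no efficient way of summing it. The next theorem makes that unnecessary.

**Theorem 3.** *Let $\mathcal F$ be a fractional net with rational entries, and number the variables $1,\dots,n$ in any order. There is a positive probability function $Q$ with*

$$Q(x)\ge e^{-\varepsilon}F(x)\qquad\text{for all }x@V,$$

*whose conditional probabilities $Q(x_v\mid x_1,\dots,x_{v-1})$ can be computed exactly in polynomial time.*

We forecast the variables one at a time, revising the tables after each observation. The proof shows that whatever we lose on a forecast is gained by the score of the revised tables. Since a score never exceeds one, the total loss is bounded.

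**Proof:** *Preparation.* Cancel directed cycles in each flow. This preserves (2) and only decreases the flow. Each flow is now a combination of paths from $\emptyset$ with total weight one, so $\mathrm{out}(S)\le1$ for all $S$.

To control the lengths of the numbers, let $M$ be the least power of two with $M\ge2dn(n+|\mathcal N|)/\varepsilon$. Put $\kappa=-\log(1-d/M)$. Then $\kappa\le2d/M$, so

$$n(n+|\mathcal N|)\,\kappa\le\varepsilon. \tag{3}$$

Given a probability vector $r$ with at most $d$ entries, replace each $r_j$ by $(\lfloor(M-d)r_j\rfloor+1)/M$. These numbers sum to at most one. Add the remainder to the first entry, and call the result $\langle r\rangle$. It is a probability vector whose entries are positive multiples of $1/M$, and $\langle r\rangle_j\ge e^{-\kappa}r_j$.

*Forecast.* Suppose that $x_1,\dots,x_{v-1}$ have been observed. Let $q_a$ denote the current tables, which are initially those of $\mathcal F$, and write $f=f^v$. Consider only the arcs with $f_a>0$ and their endpoints. In reverse topological order, we define probability vectors $p_S(\cdot\mid s)$ and $p_a(\cdot\mid s)$ on the values $y$ of $v$. Here $s@S$, and for an arc $a$ the set $S$ is its tail.

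If $v\in S$, let $p_S(\cdot\mid s)$ be the point mass at $s_v$. For the arcs, put

$$p_a(y\mid s)=\begin{cases}\sum_zq_a(z\mid s)\,p_{S\cup\{u\}}(y\mid s,z)&\text{if } a=(S,u)\text{ is rising},\\[2pt] p_{S'}(y\mid s_{S'})&\text{if } a \text{ falls from } S\text{ to }S'.\end{cases}$$

If $v\notin S$, then $\mathrm{out}(S)>0$ by (2), and we put

$$p_S(\cdot\mid s)=\Big\langle\sum_{a\text{ leaving }S}\frac{f_a}{\mathrm{out}(S)}\,p_a(\cdot\mid s)\Big\rangle. \tag{4}$$

The vectors in (4) are strictly positive. So is every $p_a$: if the head of $a$ contains $v$, then $a=(S,v)$ and $p_a=q_a$, and otherwise $p_a$ is an average of vectors of the form (4). Define

$$Q(y\mid x_1,\dots,x_{v-1})=p_\emptyset(y).$$

*Revision.* Now observe $x_v$. For each rising arc $a=(S,u)$ with $f_a>0$ and each $s@S$, put

$$r_a(z\mid s)=\frac{q_a(z\mid s)\,p_{S\cup\{u\}}(x_v\mid s,z)}{p_a(x_v\mid s)},$$

$$q_a'(\cdot\mid s)=\Big\langle\Big(1-\frac{f_a}{\delta_a}\Big)q_a(\cdot\mid s)+\frac{f_a}{\delta_a}\,r_a(\cdot\mid s)\Big\rangle. \tag{5}$$

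The vector $r_a(\cdot\mid s)$ sums to one by the definition of $p_a$. The mixture in (5) is a probability vector because $f_a\le\delta_a$. For all other rising arcs let $q'_a=q_a$. The $q'_a$ are the current tables for the next variable.

The tables used to forecast $v$ depend only on $x_1,\dots,x_{v-1}$. The forecasts therefore define a positive probability function $Q$.

*Accounting.* Fix a complete assignment $x@V$ and run the procedure on it. At stage $v$, let

$$\lambda_S=\log p_S(x_v\mid x_S),\qquad\lambda_a=\log p_a(x_v\mid x_S),$$

where in the second expression $S$ is the tail of $a$. These numbers are finite, and $\lambda_S=0$ when $v\in S$. Write $a^+$ for the head of $a$.

For $v\notin S$, concavity of the logarithm and (4) give

$$\sum_{a\text{ leaving }S}f_a\lambda_a\le\mathrm{out}(S)\,(\lambda_S+\kappa). \tag{6}$$

For a rising arc $a=(S,u)$ with $f_a>0$, concavity and (5) give

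$$\delta_a\log\frac{q'_a(x_u\mid x_S)}{q_a(x_u\mid x_S)}\ge f_a\log\frac{r_a(x_u\mid x_S)}{q_a(x_u\mid x_S)}-\kappa\delta_a=f_a(\lambda_{a^+}-\lambda_a)-\kappa\delta_a. \tag{7}$$

For a falling arc, $\lambda_{a^+}-\lambda_a=0$.

Let $\Psi_v=\sum_{a=(S,u)}\delta_a\log q_a(x_u\mid x_S)$, computed with the tables current at the start of stage $v$. Let $\Psi_{n+1}$ be the value after the last revision. Summing (7), and then using (6) and (2), we obtain

$$\begin{aligned}\Psi_{v+1}-\Psi_v&\ge\sum_{a:\,f_a>0}f_a(\lambda_{a^+}-\lambda_a)-\kappa n\\&\ge\sum_S\big(\mathrm{in}(S)-\mathrm{out}(S)\big)\lambda_S-\kappa(n+|\mathcal N|)\\&=-\lambda_\emptyset-\kappa(n+|\mathcal N|).\end{aligned}$$

Here $\lambda_\emptyset=\log Q(x_v\mid x_1,\dots,x_{v-1})$. Sum over $v$. Since $\Psi_1=\log F(x)$ and $\Psi_{n+1}\le0$, inequality (3) yields

$$-\log Q(x)\le\Psi_{n+1}-\Psi_1+\varepsilon\le-\log F(x)+\varepsilon .$$

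Each stage visits every arc and table entry a bounded number of times. The outputs of (4) and (5) are multiples of $1/M$, so all numbers have polynomial length. ■

**Computational Complexity.** The function $Q$ can be evaluated exactly in polynomial time, and sampled exactly from $n\log_2M$ fair coin tosses. Simulating the sampler by a Boolean circuit exhibits $Q$ as the marginal of a Bayesian net of polynomial size with auxiliary variables.

The freedom to choose the order provides inference. To predict a set $B$ from a disjoint set $A$, number $A$ first and $B$ next. Then $Q(x_B\mid x_A)$ is a product of forecasts. By the chain rule, its average relative entropy from $P(x_B\mid x_A)$ is at most $D(P\|Q)$, for any $P$. Different orders may give different functions $Q$, but the bounds below hold for all of them.

## A GENERAL ALGORITHM

For a fractional net $\mathcal F$ and a local system $\mu$, define the loss

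$$L(\mathcal F,\mu)=\sum_{a=(S,u)}\delta_a\sum_{s,z}\mu_{S\cup\{u\}}(s,z)\log\frac1{q_a(z\mid s)}.$$

If $\mu$ consists of the marginals of $P$, this is $E_P[-\log F]$. For a thin net $R$, define similarly

$$L(R,\mu)=\sum_vE_{\mu_{Fa(v)}}\big[-\log R(x_v\mid x_{Pa(v)})\big]\in[0,\infty].$$

Let $\eta=\varepsilon/(6nd)$, and change variables to $m_a(z\mid s)=\delta_aq_a(z\mid s)$. Let $\mathcal K$ be the set of triples $(\delta,f,m)$ in which $\delta$ and the $f^v$ satisfy the conditions for a fractional net, and

$$\sum_zm_a(z\mid s)=\delta_a,\qquad m_a(z\mid s)\ge\eta\,\delta_a.$$

This is a polytope described by polynomially many rational inequalities. Each of its points is a fractional net, with $q_a=m_a/\delta_a$ if $\delta_a>0$ and with $q_a$ uniform otherwise.

**Proposition 4.**

*(i) For each $\mu$, the loss $L(\cdot,\mu)$ is convex on $\mathcal K$.*

*(ii) For each thin net $R$ there is an $\mathcal F_R\in\mathcal K$ with $L(\mathcal F_R,\mu)\le L(R,\mu)+\varepsilon/3$ for all $\mu$.*

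*(iii) Let $\mathcal M$ be a non-empty set of local systems given by a list of rational linear constraints, and let $\theta$ be a rational linear function of $\mu$. Put*

$$\Lambda(\mathcal F)=\max_{\mu\in\mathcal M}\big(\theta(\mu)+L(\mathcal F,\mu)\big).$$

*A rational $\hat{\mathcal F}\in\mathcal K$ with $\Lambda(\hat{\mathcal F})\le\min_{\mathcal K}\Lambda+\varepsilon/3$ can be found in polynomial time.*

**Proof:** (i) Define on $\mathbb R^2$ the function

$$g(\alpha,\beta)=\max_{1\le t\le1/\eta}\big(\alpha(1+\log t)-t\beta\big).$$

It is convex, being a maximum of linear functions, and it is Lipschitz with constant $O(1/\eta)$. If $\alpha>0$ and $\eta\alpha\le\beta\le\alpha$, the maximum is attained at $t=\alpha/\beta$ and equals $\alpha\log(\alpha/\beta)$. Also $g(0,0)=0$. Hence on $\mathcal K$,

$$L(\mathcal F,\mu)=\sum_{a=(S,u)}\sum_{s,z}\mu_{S\cup\{u\}}(s,z)\,g\big(\delta_a,m_a(z\mid s)\big), \tag{8}$$

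which is convex.

(ii) In the table of a variable with $d'\le d$ values, replace each entry $r$ by $(1-d'\eta)r+\eta$. Now apply Proposition 2. Every new entry is at least $\eta$ and at least $(1-d\eta)r$. The loss therefore rises by at most $-n\log(1-d\eta)\le2nd\eta=\varepsilon/3$.

(iii) Formula (8) extends $\Lambda$ to a convex function on the whole ambient space, with a Lipschitz constant of polynomial bit length. At a rational point, this function can be evaluated to any requested number of bits in polynomial time. Indeed, each value of $g$ is attained at an endpoint or at $t=\alpha/\beta$, so it can be approximated, and the maximum over $\mathcal M$ is then a linear program.

Given such a convex function and a rational polytope, the ellipsoid method finds a rational point of the polytope that is optimal to within a given tolerance. Its running time is polynomial in the bit lengths of the polytope, the Lipschitz constant and the tolerance [14, Chapters 4 and 6]. ■

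The algorithm has three steps.

1. Let $\mathcal M$ be the set of local systems that agree with $P_i^*$ on every small subset of $V_i$, for all $i$.
2. Compute $\hat{\mathcal F}$ by Proposition 4(iii), with $\theta=0$.
3. Obtain $Q$ from $\hat{\mathcal F}$ by Theorem 3, with tolerance $\varepsilon/3$ and any order of the variables.

**Theorem 5.** *For any consistent datasets this algorithm runs in polynomial time. For every thin selection $\mathcal C$ and every $P\in\mathbb E$, its output satisfies*

$$E_P[-\log Q]\le H(P^\dagger_{\mathcal C})+\varepsilon\qquad\text{and}\qquad D(P\,\|\,Q)\le D(P\,\|\,P^\dagger_{\mathcal C})+\varepsilon .$$

**Proof:** The small marginals of any $P\in\mathbb E$ form a member of $\mathcal M$. So $\mathcal M\ne\emptyset$, and Theorem 3 gives

$$E_P[-\log Q]\le\Lambda(\hat{\mathcal F})+\varepsilon/3.$$

Let $R$ be the thin net for $P^\dagger_{\mathcal C}$ from Proposition 1(ii). By Proposition 4,

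$$\Lambda(\hat{\mathcal F})\le\Lambda(\mathcal F_R)+\varepsilon/3\le\max_{\mu\in\mathcal M}L(R,\mu)+2\varepsilon/3.$$

Take any $\mu\in\mathcal M$, and form $P_\mu$ on the DAG of $R$ by Proposition 1(i). Every member of $\mathcal C$ lies both within a family and within some $V_i$. Hence $P_\mu\in\mathbb E_{\mathcal C}$, although $P_\mu$ need not lie in $\mathbb E$. By Proposition 1(iii),

$$L(R,\mu)=E_{P_\mu}[-\log P^\dagger_{\mathcal C}]=H(P^\dagger_{\mathcal C}).$$

This proves the first inequality. Since $P\in\mathbb E_{\mathcal C}$, Proposition 1(iii) also gives $D(P\|P^\dagger_{\mathcal C})=H(P^\dagger_{\mathcal C})-H(P)$. Subtracting $H(P)$ from the first inequality yields the second. ■

A standard argument for adopting $P^\dagger$ is that it minimises the worst-case expected logarithmic loss over $\mathbb E$ [15]. By that same criterion, $Q$ is within $\varepsilon$ of the OBN of every thin selection, or better.

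**Computational Complexity.** The polytopes $\mathcal K$ and $\mathcal M$ have dimension $(nd)^{O(k)}$. The treewidth of the full collection of datasets plays no role. The dependence on the tolerance is polynomial in its number of bits.

## THIN OBJECTIVE BAYESIAN NETS

We now turn to the case in which a thin OBN exists but its graph is unknown. The algorithm then recovers $P^\dagger$ itself, provided that $P^\dagger$ is positive.

For positive $P^\dagger$, fix a reference value $0$ of each variable and define the interaction terms

$$\phi_S(s)=\sum_{W\subseteq S}(-1)^{|S\setminus W|}\log P^\dagger(s_W,0_{V\setminus W}). \tag{9}$$

Möbius inversion gives $\log P^\dagger(x)=\sum_S\phi_S(x_S)$. If $\log P^\dagger$ is a sum of functions each of which ignores some variable in $S$, then $\phi_S=0$, because the terms of (9) cancel in pairs.

**Corollary 6.** *If $P^\dagger$ is positive and is represented by some thin net, then the output of the general algorithm satisfies $D(P^\dagger\|Q)\le\varepsilon$.*

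**Proof:** Let $\mathcal C=\{S:\phi_S\ne0\}$. By Lagrange multipliers, $\log P^\dagger$ is a sum of functions of the sets $V_i$. It is also a sum of functions of the families of a thin DAG. So each member of $\mathcal C$ lies within some $V_i$ and within some family, and $\mathcal C$ is a thin selection.

For $P\in\mathbb E_{\mathcal C}$ we have $H(P)\le E_P[-\log P^\dagger]=H(P^\dagger)$, where the equality holds because $P$ and $P^\dagger$ give each $\phi_S$ the same expectation. Thus $P^\dagger_{\mathcal C}=P^\dagger$. Apply Theorem 5 with $P=P^\dagger$. ■

A lower bound on $P^\dagger$ lets us go on to obtain an ordinary net with small tables.

**Corollary 7.** *Suppose in addition that we are given an integer $b$ with $P^\dagger(x)\ge2^{-b}$ for all $x$. Then we can compute a thin net $R$ with $|\log R(x)-\log P^\dagger(x)|\le\varepsilon$ for all $x$. The running time is polynomial in the earlier parameters and in $b$.*

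**Proof:** Put $\tau=\varepsilon/(6|\mathcal N|)$ and $\gamma=2^{-k-2}\tau$. Apply Corollary 6 with tolerance $2^{-2b-1}\gamma^2$. Pinsker's inequality gives $|Q(x)-P^\dagger(x)|\le2^{-b-1}\gamma$, and hence $|\log Q(x)-\log P^\dagger(x)|\le\gamma$ for all $x$.

Evaluate $\log Q$ to within $\gamma$ and substitute it in (9), for each small $S$. This gives estimates $\hat\phi_S(s)$ with error at most $2^{k+1}\cdot2\gamma=\tau$. Replace by zero every estimate of absolute value at most $\tau$. The errors are now at most $2\tau$, and $\hat\phi_S\ne0$ implies $\phi_S\ne0$.

The sets with $\hat\phi_S\ne0$ therefore span a graph of treewidth at most $k$. A triangulation of that width, and so a thin DAG, can be found in time $O(n^{k+2})$ [16].

Approximate each $\exp\hat\phi_S(s)$ by a positive dyadic rational with logarithmic error at most $\tau$, using the value $1$ where $\hat\phi_S(s)=0$. The product of these factors has logarithm within $3\tau|\mathcal N|$ of $\log P^\dagger$. Normalising at most doubles this error, to $\varepsilon$. Variable elimination on the thin DAG gives the tables of the normalised product exactly, with numbers of polynomial length. ■

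Positivity cannot simply be dropped from Corollary 6. For the same reason, the comparison in Theorem 5 cannot be extended from thin selections to all thin nets.

**Proposition 8.** *Let $k=2$. Consider consistent datasets on pairs of three-valued variables for which $P^\dagger$ is represented by a thin net. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm produces, for all such datasets, a polynomial time sampler for a function $Q$ with $D(P^\dagger\|Q)\le1$.*

**Proof:** Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial time algorithm with one-sided error distinguishes graphs with exactly six proper 3-colourings from graphs with none. This follows from the theorem of Valiant and Vazirani [17] and Barbanchon's reduction from satisfiability, which preserves the number of solutions up to permutations of the colours [18].

Given a graph, give each edge the uniform distribution on the six ordered pairs of distinct colours. If there are exactly six colourings, then $\mathbb E$ contains only the uniform distribution on them. The colours of the ends of one edge determine all the other colours. Making these two vertices the parents of every other vertex gives a thin net for $P^\dagger$.

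If $D(P^\dagger\|Q)\le1$, then $Q$ gives the support of $P^\dagger$ probability at least $1/e$. So we can run the supposed algorithm under a time limit, draw a sample, and accept if the sample is a proper colouring. This distinguishes the two cases. ■

## ONE DATASET

Suppose now that a single dataset measures all of $V$, and that its records are drawn independently from an unknown $P$. We make no assumption about $P$. In this setting $Q$ competes with all thin nets, that is, with all functions that factorise over a graph of treewidth at most $k$.

**Theorem 9.** *There is an absolute constant $c$ with the following property. Let $0<\rho<1$. From*

$$N\ge c\,\frac{n^2}{\varepsilon^2}\,\log^2\!\Big(\frac{nd}{\varepsilon}\Big)\Big(d^{k+1}+k\log n+\log\frac1\rho\Big)$$

*records, one can compute in polynomial time a function $Q$, evaluable and samplable in polynomial time, such that with probability at least $1-\rho$,*

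$$D(P\,\|\,Q)\le\inf_{R\text{ thin}}D(P\,\|\,R)+\varepsilon .$$

**Proof:** Let $\mu$ and $\hat\mu$ be the true and empirical local systems. Run the general algorithm with $\mathcal M=\{\hat\mu\}$, and put $\tau=\varepsilon/(n\log(1/\eta))$.

Apply Hoeffding's inequality to every event determined by a small set. The probability that $\|\hat\mu_S-\mu_S\|_1>\tau$ for some small $S$ is then at most $|\mathcal N|\,2^{d^{k+1}}e^{-N\tau^2/2}$. This is at most $\rho$ for suitable $c$.

Outside this event,

$$|L(\mathcal F,\hat\mu)-L(\mathcal F,\mu)|\le\varepsilon\qquad\text{for all }\mathcal F\in\mathcal K,$$

because $\sum_a\delta_a\le n$ and all table entries are at least $\eta$. For any thin net $R$, Theorem 3 and Proposition 4 now give

$$\begin{aligned}E_P[-\log Q]&\le L(\hat{\mathcal F},\mu)+\tfrac13\varepsilon\le L(\hat{\mathcal F},\hat\mu)+\tfrac43\varepsilon\le L(\mathcal F_R,\hat\mu)+\tfrac53\varepsilon\\&\le L(\mathcal F_R,\mu)+\tfrac83\varepsilon\le E_P[-\log R]+3\varepsilon .\end{aligned}$$

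Subtract $H(P)$, and replace $\varepsilon$ by $\varepsilon/3$ throughout. ■

**Computational Complexity.** The running time has an exponent proportional to $k$. The number of records needed is quadratic in $n$, up to logarithmic factors, for every fixed $k$.

## NORMALISING CONSTANTS

Maximising entropy is dual to computing normalising constants, and the method applies on that side too. Let $\theta(x)=\sum_{S\in\mathcal N}\theta_S(x_S)$ and $Z(\theta)=\sum_xe^{\theta(x)}$. Call $\theta$ *thin* if the sets with $\theta_S\ne0$ span a graph of treewidth at most $k$.

Suppose that $\theta_S=\sum_j\rho_j\theta^j_S$ for all $S$, where the $\theta^j$ are thin and the $\rho_j$ are convex weights. Wainwright, Jaakkola and Willsky [19] use the bound $\log Z(\theta)\le\sum_j\rho_j\log Z(\theta^j)$, and show how to optimise it over spanning trees. We can match the best such bound for every fixed $k$.

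**Corollary 10.** *Given rational $\theta$, one can compute in polynomial time a number $U\ge\log Z(\theta)$ such that $U\le\sum_j\rho_j\log Z(\theta^j)+\varepsilon$ for every decomposition as above.*

**Proof:** Apply Proposition 4(iii) with $\mathcal M$ the set of all local systems and $\theta(\mu)=\sum_SE_{\mu_S}[\theta_S]$. Take a rational $U$ between $\Lambda(\hat{\mathcal F})$ and $\Lambda(\hat{\mathcal F})+\varepsilon/3$.

The point mass at $x$ gives a member of $\mathcal M$, so $e^{\theta(x)}\le e^U\hat F(x)$, where $\hat F$ is the score of $\hat{\mathcal F}$. Theorem 3 holds for every tolerance, so $\sum_x\hat F(x)\le1$. Hence $Z(\theta)\le e^U$.

For the upper bound, represent $e^{\theta^j}/Z(\theta^j)$ by a thin net $R_j$ whose families cover the sets with $\theta^j_S\neq0$. By Proposition 1(i), $\theta^j(\mu)+L(R_j,\mu)=\log Z(\theta^j)$ for every local system $\mu$. By Proposition 4(i) and (ii), the point $\sum_j\rho_j\mathcal F_{R_j}$ of $\mathcal K$ therefore has $\Lambda\le\sum_j\rho_j\log Z(\theta^j)+\varepsilon/3$. The choices of $\hat{\mathcal F}$ and $U$ each add at most $\varepsilon/3$. ■

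## CONCLUSIONS AND FUTURE RESEARCH

Integrating datasets under a fixed treewidth budget does not require a search over graphs. One convex program, followed by the forecasting procedure of Theorem 3, matches every OBN that could be built from a selection of the evidence within that budget. When $P^\dagger$ is positive and itself within the budget, the same algorithm approximates it to any accuracy.

The price is that the output is in general neither thin nor calibrated to the datasets. The first is unavoidable for an efficient algorithm with this guarantee unless $\mathrm P=\mathrm{NP}$ [3]. The colouring construction in Proposition 8 shows that calibration is also out of reach in general unless $\mathrm{NP}=\mathrm{RP}$.

Three questions remain open: i) whether one can also compete efficiently with all Bayesian nets having at most $k$ parents per variable, when their order is unknown and their treewidth is unbounded; ii) how much accuracy must be lost in replacing a fractional net by an ordinary net of somewhat larger treewidth; and iii) whether the ellipsoid method can be replaced by a message passing scheme fast enough for practical use.
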